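\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}

\title{Optimal Cost Inflation under Fair Sharing Rules\\ in Virtual Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Awerkin, Falbo and Vargiolu, a coordinator divides the self-consumption incentive of a virtual Renewable Energy Community by Nash bargaining, knowing the members' costs and anticipating their investments. This paper asks whether a member gains by first making its own plant more expensive. We consider $n-1$ households with fixed capacity and one producer whose plant is worth building. The producer can commit to any cost schedule above its true one, and must really pay it.

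We determine all the outcomes that the producer can induce. When the households are pure consumers, an optimal schedule gives the producer at least a fraction $e^{-(n-1)/n}$ of the cooperative surplus and at least $n$ times the gain of each household, whatever the demand process. The producer then installs at least the efficient capacity. The community keeps at least a fraction $3/(2e-\sqrt{e^2-3})\approx0.898$ of the cooperative surplus if $n=2$, and at least $2/e$ in general. We find the best such constant for every $n$. With an honest producer there is no positive guarantee.

In the Italian case calibrated by those authors, cost inflation raises the biogas producer's gain by 27\% and lowers the household's by 43\%.
\end{abstract}

\section{Introduction}

Renewable Energy Communities (RECs) allow households and small firms to take part in the energy transition as a group. Under the virtual framework used in Italy, a central authority pays the community for the smaller of its generation and its consumption in each hour. The payment goes to the community as a whole, while each plant is financed by a single member. The rule that divides the payment therefore determines what is built.

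Awerkin, Falbo and Vargiolu \cite{AFV} study this link for a household and a biogas producer. A coordinator fixes the shares so as to maximize the product of the members' gains, and the members then choose their capacities. Their sensitivity analysis reports an anomaly. Over a short range of turbine costs, the coordinator raises the producer's share so quickly that the decline of its profit is interrupted.

Costs are parameters in \cite{AFV}. In practice the producer chooses its supplier, the plant sizes for which it seeks a permit, and the contracts under which it sells its gas. This suggests a question: \emph{how much can a member gain by making its own investment more expensive, and what does this do to the community?}

An example shows the mechanism. There are one household and two possible turbines, both of which exactly break even without the incentive. The large one earns the community an incentive of 100, the small one 88. The coordinator gives 50 to each member. Suppose now that the producer has agreed to pay its supplier an extra 8 for the large turbine. It will install that turbine only if its share is at least $2/3$. The coordinator must choose between the gains $(44,44)$ and $(58.7,33.3)$, and the second pair has the larger product. The small turbine is never built, but its availability makes an equal division of the larger surplus unenforceable.

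The question matters to the members, because no audit of invoices prevents this behavior: every cost shown to the coordinator is real. It also matters to the authority, because the behavior changes the installed capacity.

The rest of the paper proceeds as follows. Section 2 discusses earlier work and our contribution. Section 3 sets up the model and treats an honest producer. Section 4 solves the problem of a strategic producer. Section 5 applies the results to the data of \cite{AFV}, and Section 6 draws conclusions. The proofs are in the Appendix.

\section{Bibliography review}

The division of the value of a REC is usually studied with cooperative games \cite{AEL,MMM}. The paper \cite{AFV} instead combines Nash bargaining \cite{Nash} with noncooperative investment. As in any team that divides its output \cite{Hol}, an investor then receives only part of its marginal product. In these works on RECs, the costs of the members are given.

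Bargaining solutions are known to be manipulable through reported preferences \cite{CV,Sob}, and allocation rules through endowments \cite{Pos}. Our producer reports nothing false. It acts on the incentive constraint that the coordinator must respect.

The closest results concern a party that designs its own characteristics before receiving a take-it-or-leave-it offer. Condorelli and Szentes \cite{CS} let a buyer choose the distribution of its valuation. Garrett, Georgiadis, Smolin and Szentes \cite{GGSS} let an agent choose its cost function before a principal offers a contract. In the basic version of both models, each side obtains $1/e$ of the largest possible surplus, and the optimal design leaves the proposer indifferent over an interval of offers. We borrow this indifference construction from them. Deng and Li \cite{DL} study an agent who chooses which actions to disclose to a revenue-maximizing principal. The constants $1/e$ and $2/e$ also arise for constant-share procurement with unknown costs \cite{BHM}.

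\subsection{Main contribution}

In \cite{CS,GGSS,DL} the proposer maximizes its own payoff. Our coordinator gives the producer the bargaining weight $1/n$, so a selfish proposer corresponds to the limit $n\to\infty$. We claim no novelty for the limiting constants $1/e$ and $2/e$. We solve the problem for every finite $n$, with an arbitrary concave true technology that the producer can only worsen.

First, we characterize the outcomes that the producer can induce (Theorem \ref{char}). This reduces a choice among all cost schedules to a problem in three real variables.

Second, we find the sharp lower bound on the producer's gain, and we show that it installs at least the efficient capacity, whereas an honest producer installs at most that capacity (Theorem \ref{gain}).

Third, we find for each $n$ the exact worst-case fraction of the cooperative surplus that the community keeps (Theorem \ref{eff}). For $n=2$ the worst case is not the costless technology, which is the analogue of the basic models of \cite{CS,GGSS}.

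The last two theorems require a viability condition, which always holds when the households are pure consumers. Proposition \ref{nonviable} gives the sharp efficiency bound when the condition fails.

\section{A virtual community with endogenous costs}

\subsection{Members and incentive}

The community has $n\ge2$ members: one producer and $k:=n-1$ households. Aggregate demand is any nonnegative measurable process $D$. The households own a total capacity $y_0\ge0$ that does not depend on their share. In \cite{AFV} this occurs when photovoltaic panels are profitable without the incentive, and also when they are unprofitable even with all of it. If $y_0=0$ we call the households \emph{pure consumers}.

When the producer installs $y\in[0,\theta]$, the expected incentive is
\[
W(y):=Z\,\mathbb E\left[\int_0^\tau e^{-rt}\min\big(D(t),y_0+y\big)\,dt\right],
\]
where $Z>0$ is the tariff, $r>0$ the discount rate and $\tau$ the random duration of the scheme. The function $W$ is concave and continuous. Capacity has unit cost $c$, net of market revenues; this is $-g_b$ in the notation of \cite{AFV}. Put
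\[
\Rl:=W(0),\qquad \Ru:=W(\theta),\qquad S:=\max_{0\le y\le\theta}\{W(y)-cy\}.
\]
We call $S$ the \emph{cooperative surplus} and the smallest maximizer $y^*$ the \emph{efficient capacity}. We write $R^*:=W(y^*)$. The next assumption holds throughout.

\begin{assumption}\label{A1}
We have $c\ge0$ and $S>\Rl$, and $W$ is strictly increasing on $[0,\theta]$.
\end{assumption}

Thus the plant makes no profit alone, but is worth building for the community. For the geometric Brownian demand of \cite{AFV}, $W$ is strictly increasing and differentiable. As in the payoff formulas of \cite{AFV}, the incentive is paid at $y=0$ too. If membership requires a positive capacity, $y=0$ stands for a plant of negligible size.

We identify a plant with the incentive $R=W(y)$ that it earns. Its true surplus is
\[
\Sigma(R):=R-cW^{-1}(R),\qquad R\in[\Rl,\Ru].
\]
This function is concave and continuous, with $\Sigma(R)\le R$, $\Sigma(\Rl)=\Rl$ and $\Sigma(R^*)=S$.

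\subsection{Quotations and the coordinator's problem}

The producer first commits to a \emph{quotation}, that is, a lower semicontinuous function
\[
C:[0,\theta]\to[0,+\infty],\qquad C(0)=0,\qquad C(y)\ge cy.
\]
It pays $C(y)$ if it installs $y$, and the surcharge $C(y)-cy$ is lost to the community. An infinite cost means that the size is not available. Outside the community the producer gains nothing by building, so the quotation does not move the disagreement point.

The coordinator then gives the households a total share $\beta\in[0,1]$. Nash bargaining divides this share equally among them. A pair $(\beta,y)$ is \emph{compatible} if $y$ maximizes $(1-\beta)W-C$. The gains of the producer, of one household and of the community are
\[
U=(1-\beta)W(y)-C(y),\qquad h=\frac{\beta W(y)}k,\qquad T=U+kh.
\]
The coordinator maximizes $Uh^k$ over the compatible pairs. These form a compact set on which $U$ and $h$ are continuous, so a solution exists. The maximal product is positive unless the producer gains zero at every share.

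A triple $(U,h,R)$ with $U,h>0$ is an \emph{attainable outcome} if, for some quotation, it comes from a solution of the coordinator's problem with $W(y)=R$. It is \emph{optimal} if it maximizes $U$ among attainable outcomes. Ties are thus resolved in the producer's favor; see Remark \ref{ties}.

Some results need the following viability condition.

\begin{assumption}\label{A2}
Some attainable outcome has $R=R^*$ and $T=S$.
\end{assumption}

\begin{lemma}\label{viable}
Let $\kappa_n:=1+kn^{-n/k}$. Assumption \ref{A2} holds if $S\ge\kappa_n\Rl$, and it holds if
\begin{equation}\label{equal}
\frac Sn\ge\Big(1-\frac{kS}{nR^*}\Big)\Rl .
\end{equation}
Condition \eqref{equal} is satisfied when $y_0=0$ and when $c=0$.
\end{lemma}

The honest quotation $C(y)=cy$ is our benchmark.

\begin{proposition}\label{honest}
Under the honest quotation, every solution of the coordinator's problem has $R\le R^*$. For every $n$, there are communities of pure consumers in which every solution has $T/S$ as small as we wish.
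\end{proposition}

\begin{proof}
See Appendix for both statements.
\end{proof}

\section{Optimal cost inflation}

\subsection{Attainable outcomes}

For $a\in[0,S]$, define
\[
\bar\beta(a):=\sup\Big\{\frac{\Sigma(x)-a}{x}:\ x\in[\Rl,\Ru],\ x>0\Big\}.
\]
This is the largest household share at which some plant, bought at its true cost, leaves the producer the gain $a$.

Given $U\ge h>0$, put
\[
v:=(Uh^k)^{1/n},\qquad z:=\frac Uh,\qquad \xi:=\frac{z-1}n,
\]
and, for $a\in[0,U]$,
\begin{equation}\label{phiM}
\phi(a):=\begin{cases}nv-a,&a\le v,\\ kv^{n/k}a^{-1/k},&a\ge v,\end{cases}
\qquad
M(a)=M(a;U,h):=kh\exp\left(\int_a^U\frac{du}{\phi(u)}\right).
\end{equation}
Explicitly,
\begin{equation}\label{Mexp}
M(a)=\begin{cases}he^{\xi}(n-a/v),&a\le v,\\ khe^{L(a)},&a\ge v,\end{cases}
\qquad L(a):=\frac zn\Big(1-(a/U)^{n/k}\Big).
\end{equation}

\begin{theorem}\label{char}
Let $U,h>0$ and $R\in[\Rl,\Ru]$. The triple $(U,h,R)$ is attainable if and only if
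\begin{itemize}
\item[(a)] $U\ge h$ and $nv\ge\Rl$;
\item[(b)] $U+kh\le\Sigma(R)$;
\item[(c)] $M(a)\le R\bar\beta(a)$ for all $a\in[0,U]$;
\item[(d)] $U\ge(1-kh/R)\Rl$.
\end{itemize}
In this case it is attained by the quotation that offers, besides $y=0$, exactly the plants with
\begin{equation}\label{ladder}
\text{incentive }\ x_a:=\frac{R\phi(a)}{M(a)}\qquad\text{and cost }\ x_a-a-\phi(a),\qquad a\in[v,U].
\end{equation}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}\label{ties}
The plants in \eqref{ladder} form a ladder. The lowest rung, shared equally, gives every member $v$. Each higher rung is priced so that the producer prefers it to the lower ones only for a larger share, while the Nash product stays equal to $v^n$. Only the top rung is built.

If $U>h$ and $nv>\Rl$, the producer does not need favorable ties. An extra cost $\delta>0$ on all rungs but the top makes the coordinator strictly prefer the top, and the outcome tends to $(U,h,R)$ as $\delta\to0$. This is proved in the Appendix. It covers every optimal outcome with pure consumers.
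\end{remark}

\subsection{The producer's gain and the installed capacity}

Let $\zeta$ be the largest number in $[1,n]$ such that $\zeta e^{1-\zeta}\ge(\Rl/S)^n$. Since $S>\Rl$, we have $\zeta>1$.

\begin{theorem}\label{gain}
Under Assumption \ref{A2}, optimal outcomes exist, and each has the following properties.
\begin{itemize}
\item[1.] The producer's gain satisfies
\[
U\ge\frac\zeta n\,e^{-(\zeta-1)/n}\,S>\frac Sn .
\]
If $c=0$, the first inequality is an equality for every demand process.
\item[2.] We have $R\ge R^*$. If $R<\Ru$, the plant that is built carries no surcharge.
\item[3.] If $y_0=0$, then $U\ge e^{-(n-1)/n}S$ and $U\ge nh$. If in addition $y^*<\theta$ and $W$ is differentiable at $y^*$, then $R>R^*$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
With one pure consumer the producer secures more than 60\% of $S$. With any number of them it secures more than $S/e$, although its bargaining weight is $1/n$.

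Suppose also that demand is a geometric Brownian motion and that the producer stays below its capacity limit. Then the plant is strictly too large and is bought at its true cost. All surcharges fall on plants that are never built, so the final invoice shows none of them.
\end{remark}

\subsection{The surplus kept by the community}

For $z\ge n$, with $\xi=(z-1)/n$, define
\begin{equation}\label{Lambda}
\Lambda_n(z):=\begin{cases}
\dfrac{(z-n)z^{1/n}+ke^{\xi}}{\xi(z+k)},& n\le z\le n+1,\\[3mm]
\dfrac{z^{1/n}(z-n)^{k/n}+ke}{z+k},& z\ge n+1,
\end{cases}
\qquad \Lambda_n^*:=\max_{z\ge n}\Lambda_n(z).
\end{equation}
The maximum exists because $\Lambda_n$ is continuous, exceeds $1$ at $n$ and tends to $1$ at infinity.

\begin{theorem}\label{eff}
Under Assumption \ref{A2}, every optimal outcome satisfies
\[
T\ge S/\Lambda_n^* .
\]
For every $n$, equality holds in some community of pure consumers. Moreover,
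\[
\frac1{\Lambda_2^*}=\frac3{2e-\sqrt{e^2-3}}=0.8977\ldots,\qquad
\frac1{\Lambda_n^*}\ge\frac2e,\qquad
\lim_{n\to\infty}\frac1{\Lambda_n^*}=\frac2e .
\]
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
In view of Proposition \ref{honest}, worsening the technology can multiply the total gain by an arbitrarily large factor. Under honest costs, the coordinator may settle on a small plant because a large one would leave the households too little. A strategic producer makes the small plants expensive enough to remove this reason.
\end{remark}

Assumption \ref{A2} can fail only if the households' own panels already earn most of $S$.

\begin{proposition}\label{nonviable}
If Assumption \ref{A2} fails, every attainable outcome satisfies $T>S/\kappa_n$. The constant cannot be improved, even for optimal outcomes. It equals $1/\kappa_2=4/5$ for two members and exceeds $1/2$ for all $n$.
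\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\subsection{A correction of the sharing rule}

The ladder works because the coordinator accepts unequal gains in exchange for a larger plant. The statute of the community can forbid this in advance.

\begin{proposition}\label{fix}
Suppose that \eqref{equal} holds, and that the coordinator maximizes $Uh^k$ only over compatible pairs with $U\le h$. Then the producer's largest gain is $S/n$, and every outcome that gives it this gain has $T=S$ and $U=h$. It is reached by offering only the efficient plant, at its true cost.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\section{Model application}

We take the reference values of \cite{AFV}: $n=2$, $y_0=0.32$ MW, $\theta=0.2$ MW, $Z=110$ EUR/MWh and $c\approx24{,}011$ EUR/MW. Demand is a martingale geometric Brownian motion with initial value $d=0.3$ MW and $\sigma_d^2/2=7.898\cdot10^{-4}$ per hour. The duration $\tau$ is independent and exponential with rate $\lambda$, and $r+\lambda=1.34247\cdot10^{-5}$ per hour. The closed form for expected self-consumption in \cite{AFV} gives
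\[
W(y)=\frac{Zd}{r+\lambda}\left[1-\frac1{2m_2-1}\Big(\frac d{y_0+y}\Big)^{m_2-1}\right],\qquad m_2\approx1.016718 .
\]
In thousands of euros, $\Rl\approx82.1$, $R^*=\Ru\approx101.3$ and $S\approx96.5$. Condition \eqref{equal} holds. Since $\Rl/S\approx0.851<\sqrt{2/e}$, we have $\zeta=2$, and Theorem \ref{gain} guarantees the producer at least $58.5$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Quotation & $\beta$ & Producer & Household & Total\\ \hline
Honest & 0.476 & 48.3 & 48.3 & 96.5\\
Only the 0.2 MW turbine, surcharge 8.6 & 0.302 & 57.3 & 30.6 & 87.9\\
Optimal & 0.272 & 61.1 & 27.6 & 88.7\\ \hline
\end{tabular}
\caption{Household share and gains (thousands of euros, rounded).}
\label{tab}
\end{table}

The first row of Table \ref{tab} agrees with the share $0.4765$ reported in \cite{AFV}. In the second row the producer overpays by less than 5\% on a turbine that costs 180. It then builds only if $\beta\le0.302$, and the coordinator prefers this to an equal division of $\Rl$.

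For the third row, Theorem \ref{gain} gives $R=\Ru$. Along the ladder, the quoted surplus $a+\phi(a)$ grows in $x_a$ with slope $M(a)/R\le1/2$, whereas $\Sigma'>0.68$. Hence only the cost of the lowest rung can fall below its true value, and the producer maximizes
\[
\tfrac12\sqrt z\;\Sigma\big(\Ru\sqrt z\,e^{-(z-1)/2}\big)
\]
over those $z\ge1$ for which the argument is at least $\Rl$. Numerically, the maximum is at the endpoint $z\approx2.216$.

A single overpriced turbine thus yields about 70\% of the largest possible increase in the producer's gain. In both manipulated cases the household receives less than the $\Rl/2\approx41.0$ that it would get with a turbine of negligible size. Proposition \ref{fix} restores the first row.

\section{Conclusions}

A sharing rule that is fair for given costs need not remain fair when the investor can choose its costs. With pure consumers, Nash bargaining lets the producer take more than $1/e$ of the cooperative surplus, however large the community. The same behavior removes underinvestment and keeps the total gain within a sharp constant of the optimum. A prior commitment that the producer will not gain more than a household yields both the optimum and equal gains.

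The analysis assumes one strategic investor who can commit to its quotation. It does not cover the case of \cite{AFV} in which both capacities respond to the share. Our worst-case examples for the total gain also use demands that are constant in time, so better efficiency constants may hold within the geometric Brownian family.

\appendix
\section{Appendix}
\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{viable}]
Let the producer offer only $y^*$, at its true cost. Pairs with $y=0$ have total gain $\Rl$, hence product at most $(\Rl/n)^n$. It suffices to find a compatible pair with $y=y^*$ whose product is positive and at least this large.

Condition \eqref{equal} says that the pair with $U=h=S/n$ is compatible, and its product is $(S/n)^n$. The condition is clear if $y_0=0$, since then $\Rl=0$. If $c=0$, then $S=R^*$ and it reads $S\ge\Rl$.

If $S\ge\kappa_n\Rl>0$, take the pair with $U=\Rl$ and $kh=S-\Rl$. It is compatible because building nothing yields at most $\Rl$. Since $h\ge n^{-n/k}\Rl$, its product is at least $(\Rl/n)^n$.
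\end{proof}

\begin{lemma}\label{realize}
Let $\Sigma$ be concave, strictly increasing and $\frac12$-Lipschitz on $[0,\Ru]$, with $\Sigma(0)=0$. Then $\Sigma$ is the true surplus function of a community of pure consumers.
\end{lemma}

\begin{proof}
Let $c=1$, and let $W:[0,\theta]\to[0,\Ru]$ be the inverse of $R\mapsto R-\Sigma(R)$. It is concave, with slopes in $[1,2]$. Choose $Z$ and $\tau$ with $Z\,\mathbb E\int_0^\tau e^{-rt}dt=2$. Let $D\in[0,\theta]$ be constant in time and independent of $\tau$, with $\mathbb P(D>y)=W'_+(y)/2$ for $0\le y<\theta$. The expected incentive is then $2\,\mathbb E\min(D,y)=W(y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{honest}]
The coordinator chooses $\beta>0$, and the producer maximizes $\Sigma(R)-\beta R$. Every $R>R^*$ is strictly worse than $R^*$.

For the second claim we adapt the usual equal-revenue example. Apply Lemma \ref{realize} to $\Sigma(R)=\log\log(e+R)$ with $\Ru\ge1$. The share $\Sigma'(1)$ is compatible with $R=1$ and gives a positive product independent of $\Ru$. Any compatible pair with $R>0$ has $\beta\le\Sigma'(R)$, so
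\[
U\le\log\log(e+R),\qquad kh\le1/\log(e+R).
\]
Its product tends to zero as $R\to\infty$. Hence the coordinator's $R$ and $T$ stay bounded as $\Ru\to\infty$, while $S\to\infty$.
\end{proof}

\subsection{Preliminary results}

The function $\bar\beta$ is a supremum of affine functions and is at most $1$. It is therefore convex and continuous on $[0,S]$. Taking $x=R^*$ in its definition gives
\begin{equation}\label{betalow}
R^*\bar\beta(a)\ge S-a .
\end{equation}

The two branches of $\phi$ have the same value and the same partial derivatives in $(a,v)$ at $a=v$. Hence $M$ is $C^1$ in $(a,U,h)$. Put $\omega:=\phi/M$. Then
\[
M'=-1/\omega,\qquad \omega'=(1+\phi')/M,\qquad \omega(U)=1 .
\]
We have $\phi'=-1$ on $[0,v]$ and $\phi'>-1$ on $(v,U]$. So $\omega$ is constant on $[0,v]$ and strictly increasing on $[v,U]$. It follows that $M$ is convex and strictly decreasing, and that
\begin{equation}\label{mono}
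a+M(a)\ \text{ is nonincreasing and equals } T \text{ at } a=U .
\end{equation}

Given $R>0$, define for all $a\in[0,U]$
\[
x_a:=R\omega(a),\qquad s_a:=a+\phi(a),\qquad \beta_a:=M(a)/R .
\]
Thus $\beta_ax_a=\phi(a)$, and $(x_a,s_a)=(x_v,nv)$ for $a\le v$. Convexity of $M$ gives
\begin{equation}\label{rung}
s_a-\beta_{a'}x_a=a+\omega(a)\big(M(a)-M(a')\big)\le a'\qquad(a,a'\in[0,U]),
\end{equation}
with equality for $a=a'$. If (a) and (c) hold, then $\beta_a\le1$ and
\begin{equation}\label{range}
R\ge x_a\ge x_0\ge\beta_0x_0=nv\ge\Rl .
\end{equation}

Finally, differentiating \eqref{Mexp} at fixed $a$ and $U$ gives
\begin{equation}\label{elast}
\varepsilon(a):=-\frac{\partial\log M(a)}{\partial\log h}=
\begin{cases}\xi-\dfrac{kv}{nv-a},&a\le v,\\[2mm] L(a)-1,&a\ge v.\end{cases}
\end{equation}
Since $L(v)=\xi$, this function is continuous. It decreases strictly from $\varepsilon(0)=z/n-1$ to $\varepsilon(U)=-1$.

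\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{char}]
\emph{Necessity.} Let $C$ attain $(U,h,R)$, at the share $\beta^\circ=kh/R$. Condition (b) follows from $C(y)\ge cy$. Condition (d) holds because the producer may choose $y=0$.

Let $u(\beta):=\max_y\{(1-\beta)W(y)-C(y)\}$. This function is convex, Lipschitz and nonincreasing, with $u(\beta^\circ)=U$ and $u(1)=0$. If $(\beta,y)$ is compatible, then $-W(y)$ is a subgradient of $u$ at $\beta$. In particular, a strictly lower $\beta$ never leads to a smaller plant.

We claim that the gains $U',h'$ of any compatible pair satisfy
\begin{equation}\label{star}
U'\le h'\quad\Longrightarrow\quad T':=U'+kh'\le nv .
\end{equation}
We may assume $T'>0$. Let $R'$ be the incentive of the pair, and lower its share to $kT'/(nR')$. The same plant would now give every member $T'/n$. Some best response to the new share is at least as large as that plant, and so gives every member at least $T'/n$. The maximal product is $v^n$, which proves \eqref{star}.

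If $U<h$, then \eqref{star} contradicts the strict inequality between arithmetic and geometric means. Applied to the compatible pair $(1,0)$, it gives $\Rl\le nv$. This proves (a).

Next, every compatible pair with $U'\le U$ satisfies $kh'\le\phi(U')$. For $U'\ge v$ this is the inequality $U'h'^k\le v^n$. For $U'<v$ it follows from \eqref{star} if $h'\ge U'$, and it is immediate if $h'<U'$. Therefore
\[
-\beta u'(\beta)\le\phi(u(\beta))\qquad\text{for almost every }\beta\in(\beta^\circ,1).
\]
By \eqref{phiM}, the Lipschitz function $\log M(u(\beta))-\log\beta$ is nonincreasing on $[\beta^\circ,1]$. Hence $M(u(\beta))\le\beta R$ on this interval.

Given $a\in(0,U]$, choose $\beta\ge\beta^\circ$ with $u(\beta)=a$. A best response to $\beta$ has incentive $x>0$ and satisfies $a\le\Sigma(x)-\beta x$. Thus $\beta\le\bar\beta(a)$, which gives (c) at $a$. The case $a=0$ follows by continuity.

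\emph{Sufficiency.} Assume (a)--(d). By \eqref{range}, the plants in \eqref{ladder} exist. We first show that $s_a\le\Sigma(x_a)$, so that none is quoted below its true cost. For real $\beta$, put $u_0(\beta):=\max_x\{\Sigma(x)-\beta x\}$. Concavity and continuity give $\Sigma(x)=\inf_\beta\{u_0(\beta)+\beta x\}$. It thus suffices to check that $u_0(\beta)\ge s_a-\beta x_a$ for all $\beta$. We use \eqref{rung} and \eqref{range} in three cases.
\begin{itemize}
\item If $\beta<\beta_U$, then (b) gives
$u_0(\beta)\ge U+(\beta_U-\beta)R\ge U+(\beta_U-\beta)x_a\ge s_a-\beta x_a$.
\item If $\beta=\beta_{a'}$ with $a'\in(0,U]$, then (c) gives $u_0(\beta)\ge a'\ge s_a-\beta x_a$.
\item If $\beta\ge\beta_0$, then
$u_0(\beta)\ge(1-\beta)\Rl\ge(\beta_0-\beta)\Rl\ge(\beta_0-\beta)x_a\ge s_a-\beta x_a$.
\end{itemize}
If $x_v=\Rl$, then \eqref{range} gives $s_v=x_v$, in agreement with $C(0)=0$. The cost is continuous on the closed set of available plants. So \eqref{ladder} defines a quotation.

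At the share $\beta$, rung $a$ gives the producer $s_a-\beta x_a$. By \eqref{rung} and (d), the top rung is a best response to $\beta_U$, and this pair yields $(U,h,R)$.

It remains to show that no compatible pair has product above $v^n$. With $y=0$ or with rung $v$, the total gain is at most $nv$, so the claim holds. Suppose that rung $a>v$ is a best response to $\beta$. For $v<a'<a$, rung $a'$ is at least as good at $\beta_{a'}$ and has $x_{a'}<x_a$. It is therefore strictly better at every higher share. Hence $\beta\le\beta_{a'}$, and in the limit $\beta\le\beta_a$. At $\beta_a$, rung $a$ gives the producer $a$ and each household $\phi(a)/k<a$, with product $v^n$. A lower share moves the same total further from equal division and strictly lowers the product.
\end{proof}

\begin{proof}[Proof of Remark \ref{ties}]
After $\delta$ is added, the top rung is still compatible with $\beta_U$ and has product $v^n$. The comparisons among lower rungs are unchanged, while the producer's gain on them falls by $\delta$. By the last paragraph of the previous proof, their compatible pairs now have product below $v^n$. The same holds for $y=0$, because $\Rl<nv$. So the coordinator uses the top rung, at some $\beta\ge\beta_U$. Comparison with any rung $a\in(v,U)$ gives $\beta\le\beta_a+\delta/(R-x_a)$. Let $\delta\to0$ and then $a\to U$.
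\end{proof}

For $0<h\le U<S$, put
\[
\mathcal R(U,h):=\max_{0\le a\le U}\frac{M(a;U,h)}{\bar\beta(a)} .
\]
Condition (c) reads $\mathcal R(U,h)\le R$, and we call it \emph{strict} if this inequality is strict. The function $\mathcal R$ is locally Lipschitz, because $M$ is $C^1$ and $\bar\beta$ is continuous and positive on $[0,S)$ and Lipschitz near $a=U$. Let $\mathcal F$ be the set of triples that satisfy (a)--(c).

\begin{lemma}\label{relax}
The maximum of $U$ on $\mathcal F$ is attained. At every maximizer:
\begin{itemize}
\item[(i)] conditions (b) and (c) are not both strict;
\item[(ii)] $R\ge R^*$;
\item[(iii)] if (c) is strict, then $T=S$.
\end{itemize}
Under Assumption \ref{A2}, optimal outcomes exist and each of them is such a maximizer.
\end{lemma}

\begin{proof}
The triple $(S/n,S/n,R^*)$ has $M(a)=S-a$, so it lies in $\mathcal F$ by \eqref{betalow}. Condition (c) at $a=0$ gives $nhe^{(U/h-1)/n}\le\Ru$. On $\mathcal F\cap\{U\ge S/n\}$ this bounds $h$ away from zero. That set is therefore compact.

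If (b) and (c) were both strict, we could raise $U$, which preserves (a). This proves (i). If $R<R^*$, replacing $R$ by $R^*$ makes both strict, which proves (ii). If (c) is strict and $T<S$, a small move of $R$ towards $R^*$ makes (b) strict by concavity. This proves (iii).

For the last claim, it suffices to show that a maximizer with the smallest $R$ satisfies (d). Suppose first that (c) is an equality at some $a$. Then $\beta_a=\bar\beta(a)$, so $a\ge(1-\beta_a)\Rl$. By \eqref{rung} and \eqref{range},
\[
U\ge s_a-\beta_Ux_a=a+(\beta_a-\beta_U)x_a\ge(1-\beta_U)\Rl ,
\]
which is (d).

Suppose instead that (c) is strict. Then $T=S$, so $\Sigma=S$ on $[R^*,R]$, and minimality forces $R=R^*$. For triples with $T=S$ and $R=R^*$, condition (d) reads
\[
U(1-\Rl/R^*)\ge(1-S/R^*)\Rl .
\]
It holds for the outcome in Assumption \ref{A2}. It therefore holds for the maximizer, whose $U$ is at least as large.
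\end{proof}

\begin{proof}[Proof of Theorem \ref{gain}]
By Lemma \ref{relax}, we may work with maximizers on $\mathcal F$.

1. Consider the triple with $h=Se^{-(\zeta-1)/n}/n$, $U=\zeta h$ and $R=R^*$. It satisfies (a) by the definition of $\zeta$. It has $M(0)=S$, so \eqref{mono} gives $a+M(a)\le S$ for all $a$. This yields (b), and with \eqref{betalow} it yields (c). The first inequality follows. The second holds because $ze^{-(z-1)/n}$ is strictly increasing on $[1,n]$.

If $c=0$, then $S=\Ru$, and (c) at $a=0$ gives $nhe^\xi\le S$. Hence every triple in $\mathcal F$ has $U\le Sze^{-\xi}/n$ and, by (a), $ze^{1-z}\ge(\Rl/S)^n$. The function $ze^{1-z}$ decreases for $z\ge1$, and $ze^{-\xi}$ has its peak at $z=n$. So the bound on $U$ is largest at $z=\zeta$.

2. The first claim is Lemma \ref{relax}(ii). If $R<\Ru$ and $T<\Sigma(R)$, a small increase of $R$ makes both (b) and (c) strict, contradicting (i).

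3. Here $\Rl=0$, so $\zeta=n$ and the second part of (a) always holds. If $z<n$, then $\varepsilon<0$ on $[0,U]$. A small decrease of $h$ then makes both (b) and (c) strict. Hence $z\ge n$.

Under the additional hypotheses, $R^*$ is interior and $\Sigma'(R^*)=0$. Suppose that $R=R^*$, and consider $(U+t,\,h-2t/k,\,R^*+Kt)$. For a fixed large $K$, this triple satisfies (c) for small $t>0$, since $\mathcal R$ is locally Lipschitz. It satisfies (b), since its total is at most $S-t$ while $\Sigma(R^*+Kt)=S-o(t)$. This contradicts the maximality of $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
For $U\ge h>0$, let $\hat a=\hat a(U,h)$ be the zero of $\varepsilon$ if $z\ge n$, and let $\hat a=0$ otherwise. Put
\[
A(a):=a+M(a)-T,\qquad B(a):=1+\frac{\varepsilon(a)M(a)}{kh}.
\]

\emph{Step 1: if $0\le a<\hat a$, then $A(a)\le A(\hat a)B(a)$.} Let $\ell(a):=L(\max(a,v))$. From \eqref{Mexp} and \eqref{elast} we obtain $A(U)=B(U)=0$ and
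\[
A'=-\frac{1-\omega}{\omega},\qquad B'=-\frac{\ell}{kh\,\omega},\qquad
\omega=e^{-\ell}\Big(1-\frac{n\ell}z\Big)^{-1/n}.
\]
As a function of $\ell$, $\omega$ is log-convex, hence convex, and it equals $1$ at $\ell=0$. So $(1-\omega)/\ell$ is nonincreasing in $\ell$. Since $\ell$ is nonincreasing in $a$, the ratio $A'/B'$ is nondecreasing in $a$ on $[0,U)$. Now $A(a)/B(a)$ is the average of this ratio over $[a,U]$ with the positive weight $-B'$. It is therefore nondecreasing too. As $B(\hat a)=1$, the claim follows.

\emph{Step 2: every maximizer on $\mathcal F$ has $S\le\hat a+M(\hat a)$.} Suppose not, so that $S-T>A(\hat a)\ge0$. Keep $U$ fixed, and put
\[
h_t:=h+t(S-T)/k,\qquad R_t:=R+t(R^*-R).
\]
We have $U>S/n$ by Theorem \ref{gain}, so $U>h$, and (a) holds for small $t>0$. Condition (b) holds by concavity of $\Sigma$. Let
\[
F(a,t):=R_t\bar\beta(a)-M(a;U,h_t).
\]
For $a\ge\hat a$, Lemma \ref{relax}(ii), \eqref{betalow} and \eqref{mono} give $F(a,0)\ge S-a-M(a)>0$. If $a<\hat a$ and $F(a,0)=0$, then \eqref{betalow} and Step 1 give
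\[
\partial_tF(a,0)=R^*\bar\beta(a)-M(a)+\frac{\varepsilon(a)M(a)}{kh}(S-T)\ge(S-T)B(a)-A(a)>0 .
\]
Both $F$ and $\partial_tF$ are continuous, and $F(\cdot,0)\ge0$. By compactness, $F(\cdot,t)>0$ on $[0,U]$ for small $t>0$. Then $(U,h_t,R_t)$ is a maximizer with (c) strict and total below $S$. This contradicts Lemma \ref{relax}(iii).

\emph{Step 3: evaluation of the bound.} The ratio $(\hat a+M(\hat a))/T$ depends only on $z$. Take $h=1$, so that $v=z^{1/n}$ and $T=z+k=n(1+\xi)$. Solving $\varepsilon=0$ gives
\[
\big(\hat a,M(\hat a)\big)=\begin{cases}
(0,\ ne^\xi),&z\le n,\\
\big((z-n)z^{1/n}/\xi,\ ke^\xi/\xi\big),&n\le z\le n+1,\\
\big(z^{1/n}(z-n)^{k/n},\ ke\big),&z\ge n+1 .
\end{cases}
\]
For $z\ge n$ the ratio is $\Lambda_n(z)$. For $z\le n$ it is $e^\xi/(1+\xi)\le\Lambda_n(n)$. Hence $S\le\Lambda_n^*T$.

\emph{Step 4: the constants.} For $z\ge n+1$, the weighted inequality of means gives $z^{1/n}(z-n)^{k/n}\le z-k$. Thus $\Lambda_n(z)\le1+k(e-2)/(z+k)\le e/2$. For $n\le z\le n+1$, we have $z^{1/n}\le1+\xi$ and $z-n=n\xi-k\ge0$. The numerator in \eqref{Lambda} is then at most
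\[
n\xi(1+\xi)+k(e^\xi-1-\xi)\le n\xi e^\xi .
\]
So $\Lambda_n(z)\le e^\xi/(1+\xi)\le e/2$. On the other hand, $\Lambda_n(n)=e^{k/n}/(1+k/n)\to e/2$.

Let now $n=2$ and $\gamma:=(2e-\sqrt{e^2-3})/3=1.1138\ldots$, which solves $\sqrt{\gamma^2-1}=e-2\gamma$. For $x\ge1$ we have $\sqrt{x^2-1}\le\gamma x-\sqrt{\gamma^2-1}$, with equality at $x=\gamma/\sqrt{\gamma^2-1}>2$. Taking $x=z-1$ shows that
\[
\max_{z\ge3}\Lambda_2(z)=\max_{z\ge3}\frac{\sqrt{z(z-2)}+e}{z+1}=\gamma .
\]
For $z=3-2t$ with $t\in[0,1/2]$, use the bounds
\[
\sqrt z\le\frac{3-t}{\sqrt3},\qquad e^{-t}\le1-t+\frac{t^2}2-\frac{7t^3}{48}.
\]
They give
\[
(z-2)\sqrt z+e^\xi-1.113\,\xi(z+1)\le-t\,(0.08-0.29t+0.39t^2)\le0,
\]
because the quadratic has negative discriminant. So $\Lambda_2\le1.113<\gamma$ on $[2,3]$, and $\Lambda_2^*=\gamma$.

\emph{Step 5: sharpness.} Let $z\ge n$ maximize $\Lambda_n$. Take $U=z$ and $h=1$, with the corresponding $M$ and $\hat a$. Put $\Ru:=2M(0)$ and
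\[
\Sigma(x):=\min\Big\{\frac{M(0)}{\Ru}\,x,\ \ \hat a+\frac{M(\hat a)}{\Ru}\,x\Big\},\qquad x\in[0,\Ru].
\]
By Lemma \ref{realize}, this is the surplus function of a community of pure consumers. By \eqref{mono}, it has $S=\hat a+M(\hat a)=\Lambda_n^*(U+k)$. Inequality \eqref{rung}, with $R=\Ru$ and $a'\in\{0,\hat a\}$, gives $s_a\le\Sigma(x_a)$ for every $a$. This implies (b) and $\bar\beta(a)\ge\beta_a$. So $(U,1,\Ru)$ is attainable.

Let $(U',h',R')$ be optimal, so that $U'\ge U$. Theorem \ref{gain} gives $U'\ge nh'$. Hence $3h'\le S<eU$, and $h'<U$. Since $\bar\beta(\hat a)\le M(\hat a;U,1)/\Ru$, condition (c) gives
\begin{equation}\label{sharp}
M(\hat a;U',h')\le M(\hat a;U,1).
\end{equation}
By \eqref{Mexp}, $M$ is strictly increasing in its argument $U$. We claim that $\eta\mapsto M(\hat a;U,\eta)$ has a strict minimum on $(0,U]$ at $\eta=1$. Then \eqref{sharp} forces $(U',h')=(U,1)$, and equality holds in the theorem.

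To prove the claim, put $w:=U/\eta$. By Step 3, $\hat a(U,\eta)/U$ equals
\[
\frac{n(w-n)}{(w-1)w^{k/n}}\ \text{ on }[n,n+1],\qquad (1-n/w)^{k/n}\ \text{ on }[n+1,\infty).
\]
Both expressions are strictly increasing; the first has logarithmic derivative $\frac{k}{(w-n)(w-1)}-\frac k{nw}>0$. For $w<n$, the function $\varepsilon$ is negative everywhere. So $\varepsilon$, computed for $(U,\eta)$ at the fixed point $\hat a$, is positive for $\eta<1$ and negative for $\eta>1$. By \eqref{elast}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonviable}]
Lemma \ref{viable} gives $S<\kappa_n\Rl$, and (a) gives $T\ge nv\ge\Rl$.

For sharpness, fix $S\in(1,\kappa_n)$. With a large constant demand and suitable $Z$, $y_0$ and $c$, the function $\Sigma$ is affine on $[1,\Ru]$, with $\Sigma(1)=1$ and $\Sigma(\Ru)=S$. By (d) and (a), every attainable outcome satisfies
\[
U\ge1-S/R,\qquad S\ge T\ge U+kn^{-n/k}U^{-1/k}.
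\]
The last expression increases for $U\ge1/n$ and equals $\kappa_n>S$ at $U=1$. Hence $R$ is bounded by a constant independent of $\Ru$. For large $\Ru$, Assumption \ref{A2} therefore fails, and $T\le\Sigma(R)\to1$ uniformly over attainable outcomes. These form a nonempty compact set by Theorem \ref{char}, so optimal ones exist. Finally, let $S\to\kappa_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fix}]
The constraint gives $nU\le T\le S$, with equality throughout only if $U=h$ and $T=S$. If only $y^*$ is offered, at its true cost, the pair with $U=h=S/n$ is compatible by \eqref{equal}. It is the unique pair with the largest possible product $(S/n)^n$.
\end{proof}

\end{document}
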